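# On linear and semidefinite bounds for quadratic assignment problems with random costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study branch-and-bound for quadratic assignment problems with independent uniform costs. Branching is in the assignment variables, and bounds come from any relaxation of size $\exp(n^{o(1)})$ chosen before the costs are seen. With probability tending to one, the smallest attainable number of leaves is $n!\exp(-n^{3/4+o(1)})$ for linear relaxations. For semidefinite relaxations it is $n!\exp(-n^{4/5+o(1)})$ when branching sets one variable to 0 or 1, and $n!\,e^{O(n)}/(\log n)^n$ when arbitrary convex disjunctions are allowed.

*Key words:* Random costs, quadratic assignment problem, branch-and-bound, extended formulation, semidefinite programming.

## 1. Introduction

We ask how much branch-and-bound can save over complete enumeration on the quadratic assignment problem (QAP)

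$$\text{minimise}\quad \sum_{e,f}a_{ef}\pi_e\pi_f\quad\text{over all assignments }\pi. \tag{1.1}$$

Here $e,f$ range over the $n^2$ *cells* of a square array, also viewed as edges of $K_{n,n}$. An *assignment* is a perfect matching, identified with its incidence vector, and $\mathcal B$ is the convex hull of the assignments. Throughout, the $a_{ef}$ are independent and uniform on $[0,1]$.

Dyer, Frieze and McDiarmid [5] considered the linear relaxation of Frieze and Yadegar [8], with branching that sets single variables to 0 or 1. They proved that $n^{(1-o(1))n/4}$ nodes are needed with probability tending to one (w.h.p.). We know of no published improvement. We determine how far their bound can be raised, and how the answer depends on the relaxation and the branching rule.

A *relaxation of size $s$* is a set of $n^2\times n^2$ matrices

$$K=\{y:\ (y,z)\in\mathcal A\text{ and }Z(y,z)\succeq0\text{ for some }z\}$$

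which contains every $\pi\pi^{\mathsf T}$ and does not depend on the costs. Here $\mathcal A$ is an affine subspace and $Z$ is an affine map into the symmetric $s\times s$ matrices. We call $K$ *linear* if $Z$ is diagonal. By padding, we assume $s\ge n$. The assignment variables are $x=\operatorname{diag}y$.

Each node of a *tree* carries a convex region in $\mathcal B$. The root carries $\mathcal B$, and every assignment in the region of an internal node belongs to the region of a child. The *bound* at a node is the infimum of $\langle a,y\rangle$ over $y\in K$ with $x$ in its region. The tree is *complete* if each leaf has bound at least the optimum of (1.1), or contains at most one assignment.

Regions may depend on the costs in any way, so arbitrary disjunctions and cutting planes in $x$ are covered. In *variable branching*, the two children are obtained by adding $x_e=0$ and $x_e=1$. The *saving* of a tree is

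$$\log\big(n!/\text{number of leaves}\big).$$

Logarithms are natural, $n$ is large, and $c,C$ denote positive absolute constants that may change from line to line.

**Theorem 1.1.** *For each $n$ fix a relaxation $K$ of size $s$. Then w.h.p. every complete tree has saving at most*

*(a) $(n\log s)^{3/4}(\log n)^4$, if $K$ is linear;*

*(b) $Cn^{4/5}(\log n)^{6/5}$, if the tree uses variable branching and $\log s\le n^{1/5}/(\log n)^9$;*

*(c) $n\log\log n+Cn$, if $\log s\le n/(\log n)^9$.*

Two simple relaxations show that little more can be said. The first is that of [8]. It requires $y\ge0$ and $x\in\mathcal B$, and that row $e$ and column $e$ of $y$, each viewed as an $n\times n$ array, have all line sums equal to $x_e$. The second, of size $O(n^2)$, is

$$y\succeq xx^{\mathsf T},\qquad x=\operatorname{diag}y\in\mathcal B,\qquad \sum_{e,f}y_{ef}=n^2. \tag{1.2}$$

**Theorem 1.2.** *W.h.p. there are complete trees with saving at least*

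*(a) $cn^{3/4}\log n$, using the relaxation of [8] and variable branching;*

*(b) $cn^{4/5}\log n$, using (1.2) and variable branching;*

*(c) $n\log\log n-Cn$, using (1.2) and branching that sets sums $\sum_{j\in J}x_{ij}$ to 0 or 1.*

For relaxations of size $\exp(n^{o(1)})$, the best savings are therefore as follows.

| | Variable branching | Arbitrary branching |
|---|---|---|
| Linear | $n^{3/4+o(1)}$ | $n^{3/4+o(1)}$ |
| Semidefinite | $n^{4/5+o(1)}$ | $n\log\log n+O(n)$ |

The upper left entry is attained in the model of [5]. Richer branching leaves the exponent unchanged for linear bounds but changes it for semidefinite bounds, which are used in current solvers [11]. No fixed level of the Sherali–Adams or Lasserre hierarchy improves the entries in its row.

Lower bounds for general disjunctions are known for other problems [4, 9]. Bounds for all small relaxations, without branching, go back to Lee, Raghavendra and Steurer [14] in the semidefinite case. Linear relaxations with random objectives were treated by Brown-Cohen and Raghavendra [3] and Fawzi [7]. Our feasible points come from the pseudo-calibration method of Barak et al. [1], with an overlap calculation of the kind described in [13]. Their semidefinite feasibility rests on a lemma of Kothari and Lin [12].

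For branch-and-bound, the main difficulty is to handle all large sets of assignments simultaneously while staying inside their convex hulls. Section 2 gives two inequalities with sufficiently small failure probabilities. Section 3 applies them, with help from the random-cost inequality of [5]. Section 4 constructs the trees of Theorem 1.2.

## 2. Main inequalities

We add to $K$ the equations $\sum y_{ef}=n^2$ and the line-sum equations for $x$. This does not change its size, and complete trees remain complete. We may then replace the costs by $g_{ef}=2a_{ef}-1$, which are uniform on $[-1,1]$.

Let $\pi$ be a random assignment on a finite probability space, independent of $g$. Write $E$ for expectation on this space, and put $X=\pi\pi^{\mathsf T}$, $\bar X=EX$ and $x=E\pi$. We bound the following function of the costs:

$$\psi=\inf\{\langle g,y-\bar X\rangle:\ y\in K,\ \operatorname{diag}y\le2x\}. \tag{2.1}$$

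In both theorems, $u$ is a random vector on the same space as $\pi$, supported on a fixed set $F$ of cells, and

$$\mu=E\langle u,\pi\rangle\ge2\sqrt n. \tag{2.2}$$

**Theorem 2.1.** *Let $K$ be linear with $\log s\le n^{1/3}$. Suppose that $u$ is uniform on $\{-1,1\}^F$, that $E(\pi\mid u)$ is affine in $u$, that (2.2) holds, and that every non-zero $x_e$ is at least $1/n$. Then*

$$\Pr\big(\psi>-c\mu^2/(\log s)^{3/2}\big)\le C\exp(-c\mu^4/n^2).$$

**Theorem 2.2.** *Let $|F|=N\ge n$, let $\xi$ be a uniform $r$-subset of $F$ with $r\le N/2$, and put $u=1_\xi-(r/N)1_F$ and $\sigma=r/\sqrt N$. Suppose that (2.2) holds, that every non-zero $x_e$ is at least $n^{1/20}/\sqrt N$, and that*

$$\sigma^2\ge C_0\log s\,(\log\log s)^2,$$

*where $C_0$ is a suitable absolute constant. Then*

$$\Pr(\psi>-c\mu^2/\sigma)\le C\exp\big(-c(\mu^2/\sigma)^2\sqrt N/n^2\big).$$

We first fix some notation. Let $\varepsilon=(\varepsilon_{ef})$ be independent uniform signs. We write $\|\cdot\|$ for the Euclidean (Frobenius) norm and $\|f\|_q=(E_\varepsilon\|f\|^q)^{1/q}$. The noise operator $T_\rho$ multiplies the degree-$j$ Fourier part of a function of $\varepsilon$ by $\rho^j$. Two standard inequalities will be used repeatedly.

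* Bonami's inequality [15]: $\|T_\rho f\|_q\le\|f\|_2$ for $q\ge2$ and $0\le\rho\le(q-1)^{-1/2}$. It also holds for vector-valued $f$.
* Talagrand's inequality [17]: a convex $R$-Lipschitz function of independent variables in $[-1,1]$ deviates from its mean by more than $t$ with probability at most $C\exp(-ct^2/R^2)$.

Next we rescale the description of $K$, in the spirit of [2]. For each value of $X$ choose a witness $z$, obtaining a random matrix $Z=Z(X,z)\succeq0$. Remove the common kernel of its values, and let $Z_0$ maximise the determinant on their convex hull. After a congruence, $Z_0=I$. Differentiating the determinant at $Z_0$ gives

$$\|Z\|\le\operatorname{tr}Z\le s. \tag{2.3}$$

Diagonal matrices remain diagonal. Let $X_0$ be the convex combination of the values of $X$ that corresponds to $Z_0$.

For a real function $L$ of the sample point and of $\varepsilon$, define the following functions of $\varepsilon$:

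$$\ell=EL,\quad w=E[L(X-\bar X)],\quad M=E[LZ],\quad \delta=\max\{0,-\lambda_{\min}(M)\},\quad v=\max_{x_e>0}\frac{|w_{ee}|}{x_e}.$$

**Lemma 2.3.** *Let $\gamma>0$ and $1\le R\le n$. Suppose that*

*(i) $E_\varepsilon\langle\varepsilon,w\rangle\le-\gamma$;*

*(ii) $\|\ell\|_2\le2$, $\|w\|_2\le2R$ and $\|v\|_2\le2$;*

*(iii) $E_\varepsilon\delta\le n^{-5}$.*

*Then $\Pr(\psi>-c\gamma)\le C\exp(-c\gamma^2/R^2)$.*

**Proof.** Put

$$h(g)=\sup\{\langle g,\bar X-y\rangle:\ y\in K,\ \operatorname{diag}y\le2x,\ \|y-\bar X\|\le R\}.$$

This function is non-negative, convex and $R$-Lipschitz, and $\psi\le-h(g)$. Given $\varepsilon$, set

$$t_0=1+|\ell|+\|w\|/R+v,\qquad t=t_0+2n\delta,\qquad y=\bar X+\frac{w+\delta(X_0-\bar X)}t .$$

Then $y=(E[LX]+\delta X_0+(t-\ell-\delta)\bar X)/t$ is an affine combination of values of $X$. The same combination of values of $Z$ is

$$\big(M+\delta I+(t-\ell-\delta)EZ\big)/t\succeq0,$$

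so $y\in K$. Since $\|X_0-\bar X\|\le2n$, we have $\|y-\bar X\|\le R$. In both theorems the non-zero entries of $x$ are at least $1/n$, and we assume this in the lemma too. Thus $\operatorname{diag}X_0\le nx$, which gives $\operatorname{diag}y\le2x$.

As $\|\varepsilon\|=n^2$ and $h(\varepsilon)\le n^3$, it follows that

$$-\langle\varepsilon,w\rangle\le t\,h(\varepsilon)+2n^3\delta\le t_0h(\varepsilon)+4n^4\delta.$$

Taking expectations and using Talagrand's inequality,

$$\gamma\le7\|h\|_2+1\le7E_\varepsilon h+CR.$$

The conclusion is trivial if $\gamma/R$ is below a large constant, so we may assume $E_\varepsilon h\ge\gamma/14$. Write $g_{ef}=\varepsilon_{ef}|g_{ef}|$. Jensen's inequality, applied to the absolute values, shows that $h(g)$ has mean at least $\gamma/28$. Now apply Talagrand's inequality to $h(g)$. ∎

**Proof of Theorem 2.1.** Let $U$ be $uu^{\mathsf T}$ with its diagonal set to zero. Take

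$$L=1-\eta\langle\varepsilon,U\rangle,\qquad \eta=b^{-2}(\log s)^{-3/2},\qquad R=\eta n,$$

where $b$ is a large constant. Then $1\le R\le n$, $\ell=1$ and $w=-\eta E[\langle\varepsilon,U\rangle X]$. Condition (i) holds with $\gamma=\eta\mu^2/2$, since

$$E_\varepsilon\langle\varepsilon,w\rangle=-\eta E\langle U,X\rangle\le-\eta(\mu^2-n).$$

The products $u_eu_f$, over unordered pairs of distinct cells of $F$, are orthonormal. Bessel's inequality therefore gives $\|w\|_2^2\le2\eta^2n^2$. These products are also orthogonal to affine functions of $u$, so $v=0$. This proves (ii).

Let $z\in[0,s]$ be a diagonal entry of $Z$, and put $\alpha=Ez$ and $V=E[zU]$. For a fixed matrix $W$ of norm one, Bonami's inequality shows that $\langle W,U\rangle$ has exponential tails. Hence $E(\langle W,U\rangle-b\log s)_+\le s^{-9}$. Taking $W$ in the direction of $V$ yields

$$\|V\|\le b(\alpha+s^{-8})\log s.$$

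By Hoeffding's inequality [10],

$$E_\varepsilon\big(\langle\varepsilon,V\rangle-b\sqrt{\log s}\,\|V\|\big)_+\le s^{-9}\|V\|.$$

Thus the corresponding entry $\alpha-\eta\langle\varepsilon,V\rangle$ of $M$ has negative part of mean at most $3s^{-8}$. Summing over the diagonal proves (iii). ∎

For Theorem 2.2 we need a polynomial approximation. A sharper result of this kind is due to Pelleriti and Pokutta [16]. We derive the form we use from [12].

**Lemma 2.4.** *Let $\rho=1/96$, and let $Q(\varepsilon)$ be symmetric matrices of order at most $s$ with $0\preceq Q\preceq I$. There is a matrix polynomial $P$ of degree at most $C_0\log s(\log\log s)^2$ such that $P(\varepsilon)\succeq0$ for every $\varepsilon$ and $\|T_\rho Q-P\|_2\le s^{-7}$.*

**Proof.** Lemma 3.3 of [12], with noise parameter $1/2$, states that for every integer $p\ge2$ there is a rectangular matrix function $B$ with

$$T_{1/2}Q=BB^{\mathsf T},\qquad \sum_\alpha|\alpha|^p\|\hat B(\alpha)\|^2\le s(Cp\log^2p)^p.$$

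Take $p=\lceil17\log s\rceil$ and an integer $d\ge p$ that is a sufficiently large constant multiple of $p\log^2p$, rounded up. The Fourier weight of $B$ above degree $d$ is then at most $se^{-p}\le s^{-16}$. Its total weight is at most $s$.

Let $J$ contain each coordinate independently with probability $47/48$. Resampling the coordinates in $J$ gives

$$T_\rho Q=E_J\sum_{\beta\subseteq J}B_{J,\beta}B_{J,\beta}^{\mathsf T},\qquad B_{J,\beta}=\sum_{\alpha\cap J=\beta}\hat B(\alpha)\varepsilon^{\alpha\setminus J}.$$

The terms with $|\beta|>d$ sum to a matrix between $0$ and $I$ whose mean trace is at most $s^{-16}$. Its $L^2$ norm is therefore at most $s^{-8}$.

Write the remaining sum as $HH^{\mathsf T}$, by placing the matrices $\sqrt{\Pr(J)}\,B_{J,\beta}$ side by side. Then $\|H\|_{\rm op}\le1$. A set $\alpha$ contributes to degree $j>d$ of $H$ only if $|\alpha|\le2j$ and $|\alpha\setminus J|=j$. This has probability at most $4^j48^{-j}$, so the weight of $H$ at degree $j$ is at most $s12^{-j}$. By Bonami's inequality,

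$$\|H_{>d}\|_4\le\sum_{j>d}3^{j/2}\sqrt{s12^{-j}}=\sqrt s\,2^{-d}.$$

Take $P=H_{\le d}H_{\le d}^{\mathsf T}$. Then $\|HH^{\mathsf T}-P\|_2\le2\|H_{>d}\|_2+\|H_{>d}\|_4^2\le s^{-8}$. ∎

**Proof of Theorem 2.2.** Let $U=\lambda uu^{\mathsf T}$, where $\lambda=c_1/\sigma\le1$ and $c_1$ is a small constant. The product

$$\Lambda=\prod_{e,f}(1-U_{ef}\varepsilon_{ef})$$

is non-negative. Let $L^\circ$ be its part of degree at most $\sigma^2$, and take $L=T_\rho L^\circ$ with $\rho=1/96$.

Use primes for independent copies. Consider the kernel

$$\kappa(\xi,\xi')=E_\varepsilon[L^\circ_\xi L^\circ_{\xi'}]=\sum_{j\le\sigma^2}\kappa_j,\qquad \kappa_j=\sum_{|\alpha|=j}U^\alpha U'^\alpha.$$

We have

$$E\kappa_j^2=\sum_{|\alpha|=|\beta|=j}(EU^\alpha U^\beta)^2\le\frac{E\langle U,U'\rangle^{2j}}{(j!)^2}.$$

Indeed, every term in the expansion of the last numerator is a square, and each pair $(\alpha,\beta)$ accounts for $(j!)^2$ of them.

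Now $\langle U,U'\rangle=\lambda^2(|\xi\cap\xi'|-\sigma^2)^2$, and $|\xi\cap\xi'|$ is hypergeometric with mean $\sigma^2$. Bernstein's inequality, which remains valid without replacement [10], gives

$$E(|\xi\cap\xi'|-\sigma^2)^{4j}\le(C\sigma^2j)^{2j}\qquad(1\le j\le\sigma^2).$$

For small $c_1$ it follows that $(E\kappa_j^2)^{1/2}\le2^{-j}$. The operator with kernel $\kappa$ thus has Hilbert–Schmidt norm at most 2.

This operator commutes with all permutations of $F$. The mean-zero functions of $\xi$ split into irreducible representations of dimensions $\binom Ni-\binom N{i-1}\ge N-1$, for $1\le i\le r$. Every eigenvalue on these functions is therefore at most $2/\sqrt{N-1}$. For any random variable $f$ on our space, conditioning on $\xi$ now gives

$$\|E[fL^\circ]\|_2^2\le2Ef^2,\qquad\text{and}\qquad\|E[fL^\circ]\|_2^2\le3N^{-1/2}Ef^2\ \text{ if }Ef=0. \tag{2.4}$$

Take $R=nN^{-1/4}$. The bounds on $\ell$ and $w$ in (ii) follow from (2.4). By Bonami's inequality and (2.4),

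$$\|w_{ee}/x_e\|_{80}\le\big(3/(x_e\sqrt N)\big)^{1/2}\le\sqrt3\,n^{-1/40}.$$

There are at most $n^2$ cells, so $\|v\|_2\le\|v\|_{80}\le\sqrt3$. This proves (ii).

For fixed $\pi'$, the variable $\langle u,\pi'\rangle$ is a centred hypergeometric variable of variance at most $n$. Hence

$$E_\varepsilon\langle\varepsilon,w\rangle=-\rho\lambda\big(E\langle u,\pi\rangle^2-E\langle u,\pi'\rangle^2\big)\le-\rho\lambda(\mu^2-n),$$

and (i) holds with $\gamma=c\mu^2/\sigma$.

Finally let $M^\circ=E[L^\circ Z]$. By (2.3) and (2.4), $\|M^\circ\|_2\le\sqrt2s$. Let $Q(\varepsilon)$ project onto a bottom eigenvector of $M(\varepsilon)$ when $\delta>0$, and be zero otherwise. Take $P$ from Lemma 2.4. Its degree is at most $\sigma^2$, so

$$E_\varepsilon\operatorname{tr}(M^\circ P)=E\,E_\varepsilon[\Lambda\operatorname{tr}(ZP)]\ge0.$$

Consequently

$$E_\varepsilon\delta=-E_\varepsilon\operatorname{tr}(M^\circ T_\rho Q)\le\|M^\circ\|_2\|P-T_\rho Q\|_2\le n^{-5}.$$

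This is (iii). ∎

## 3. Lower bounds for quadratic assignment problems

For a partial assignment $A$, write $g(A)=\sum_{e,f\in A}g_{ef}$. There are at most $n^{2t}$ partial assignments of size $t$. By Hoeffding's inequality, w.h.p.

$$|g(A)|\le3|A|^{3/2}\sqrt{\log n}\quad\text{for all }A. \tag{3.1}$$

Put $\Delta=3n^{3/2}\sqrt{\log n}$. Call a set $S$ of assignments *fathomed* if $\langle g,y\rangle\ge\min_\pi g(\pi)$ whenever $y\in K$ and $\operatorname{diag}y\in\operatorname{conv}S$. The assignments in a leaf of a complete tree form a fathomed set, unless there is at most one of them.

**Lemma 3.1.** *Assume (3.1). If a random assignment has mean $x\in\operatorname{conv}S$ and $\psi<-4\Delta$, then $S$ is not fathomed.*

**Proof.** Since $\langle g,\bar X\rangle\le\Delta$, some $y\in K$ has $\operatorname{diag}y\le2x$ and cost below $-3\Delta$. The vector $2x-\operatorname{diag}y$ lies in $\mathcal B$. It is therefore the diagonal of a convex combination $y'$ of matrices $\pi\pi^{\mathsf T}$, and $y'$ costs at most $\Delta$. Then $(y+y')/2\in K$ has diagonal $x$ and cost below $-\Delta\le\min_\pi g(\pi)$. ∎

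The next three lemmas do not involve $g$ or $K$. We prove them at the end of the section. Write $x(F)=\sum_{e\in F}x_e$.

**Lemma 3.2.** *Let $t\ge n^{3/4}$ be an integer and let $|S|\ge n^{6t}$. There is an average $x$ of at most $n$ members of $S$, with at most $5n$ non-zero entries, and a number $p>0$, such that $\{e:x_e\ge p\}$ contains $b$ edge-disjoint cycles with $pb\ge ct/\log^2n$.*

**Lemma 3.3.** *Let $S$ be a set of assignments of an $m\times m$ array, where $m\le n$, and let $d$ be a positive integer. Let $I$ be least with $2^I\ge\log^5n$, and put $k=2^Id$. There is an absolute constant $C_2$ such that, if $|S|\ge(C_2d)^m$, then some average $x$ of $k$ members of $S$ and some $0\le i\le I$ satisfy*

$$x(F_i)>2^{-i/5}m,\qquad\text{where }F_i=\{e:\ 2^{-i-1}/d<x_e\le2^{-i}/d\}.$$

**Lemma 3.4.** *Let $x$ be a doubly stochastic $m\times m$ array. Suppose that $p/2<x_e\le p$ on a set $F$ of at least $32m$ cells, and that $x(F)$ exceeds a sufficiently large constant. A random assignment $\pi$ and a uniform $32m$-subset $\xi$ of $F$ can be coupled so that $E\pi=x$ and $E|\pi\cap\xi|\ge\frac23x(F)$.*

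**Proof of Theorem 1.1(a).** We may assume $\log s\le n^{1/3}$, since otherwise the asserted bound exceeds $\log n!$. Put

$$t=\lfloor(n\log s)^{3/4}(\log n)^3/6\rfloor.$$

At most $n^{16n}$ points $x$ have the properties in Lemma 3.2, over all sets $S$. For each of them fix $p$ and the $b$ cycles.

Let $F$ contain one cell of each cycle. For $e\in F$, let $\chi^e$ alternate between $1$ and $-1$ around that cycle, with value 1 at $e$. For every $u\in\{-1,1\}^F$, the point $x+p\sum_{e\in F}u_e\chi^e$ lies in $\mathcal B$. Choose $u$ uniformly, and then choose $\pi$ with this conditional mean. We get $E\pi=x$ and

$$\mu=pb\ge c(n\log s)^{3/4}\log n.$$

By Theorem 2.1, $\psi\le-cn^{3/2}\log^2n<-4\Delta$, except with probability $C\exp(-cn\log^7n)$. W.h.p. this holds for all our points $x$ at once. By Lemmas 3.1 and 3.2, every leaf then contains fewer than $n^{6t}$ assignments. ∎

Parts (b) and (c) follow from one estimate.

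**Proposition 3.5.** *Let $n^{4/5}\le m_0\le n$ and $\log s\le m_0^4/(n^3\log^9n)$. W.h.p., for every $m_0\le m\le n$, each fathomed set whose members share $n-m$ cells has at most $(C(n/m)^3\log n)^m$ members.*

**Proof.** Put $d=\lceil C_1(n/m)^3\log n\rceil$, with $C_1$ a large constant. Suppose that the members of $S$ share $n-m$ cells and that $|S|\ge(C_2d)^m$. Apply Lemma 3.3 to the remaining $m\times m$ array, obtaining $x$ and $F=F_i$. With $p=2^{-i}/d$ and $N=|F|$, we have

$$md\le x(F)/p\le N\le mk,\qquad k\le2d\log^5n,\qquad x(F)\ge m/(2\log n).$$

Take the coupling of Lemma 3.4, with $r=32m$, and restore the shared cells. We check the hypotheses of Theorem 2.2. First $r/N\le32/d$, so

$$\mu\ge(2/3-r/N)\,x(F)\ge x(F)/2\ge2\sqrt n.$$

Next, every non-zero $x_e$ is at least $1/k$, and

$$k^2/N\le4d\log^{10}n/m=O(n^{-1/5}\log^{11}n)\le n^{-1/10}.$$

Finally, since $\log\log s\le\log n$,

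$$\sigma^2\ge\frac mk\ge\frac{m^4}{4C_1n^3\log^6n}\ge C_0\log s\,(\log\log s)^2.$$

The theorem therefore applies, with

$$\frac{\mu^2}\sigma\ge\frac{x(F)^2\sqrt N}{128m}\ge\frac{x(F)^{5/2}}{128m\sqrt p}\ge\frac{m^{3/2}\sqrt d}{128}\ge\frac{\sqrt{C_1}}{384}\Delta.$$

For large $C_1$ we obtain $\psi<-4\Delta$, except with probability $C\exp(-cn\sqrt{md}\,\log n)$.

Fix one such coupling for each point $x$ that can arise. For a given $m$ there are at most $(n+1)^nn^{mk}$ such points. As $md=O(n^{7/5}\log n)$, we have $n+mk=o(n\sqrt{md})$. A union bound over $x$ and $m$, followed by Lemma 3.1, completes the proof. ∎

**Proof of Theorem 1.1(b) and (c).** Taking $m_0=n$ shows that each leaf contains at most $(C\log n)^n$ assignments. This is (c).

For (b), take $m_0=n^{4/5}$. Label each leaf that contains an assignment by the set of cells fixed to 1 on its path. Distinct leaves have distinct labels, since they disagree on the variable at their last common ancestor. The number of labels of size $n-m$ is at most

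$$\binom nm^2(n-m)!\le n!\,(e^2n/m^2)^m. \tag{3.2}$$

Let $m_1=\lceil C_3(n^4\log n)^{1/5}\rceil$, with $C_3$ large. By Proposition 3.5, the leaves with $m\ge m_1$ together contain at most

$$n!\sum_{m\ge m_1}(Cn^4\log n/m^5)^m\le n!/2$$

assignments. Every other leaf contains at most $m_1!$. There are thus at least $n!/(2\,m_1!)$ leaves. ∎

**Proof of Lemma 3.2.** For a forest $\Phi$ in $K_{n,n}$, an assignment is determined by its cells outside $\Phi$, because the symmetric difference of two distinct assignments contains a cycle. Hence at most $n^{2t}$ assignments have $|\pi\setminus\Phi|<t$. They form a fraction at most $n^{-4t}$ of $S$.

Choose $k_0=\lceil2n/t\rceil$ members $\pi_j$ of $S$ independently and uniformly. For fixed $\Phi$, the probability that at least half have $|\pi_j\setminus\Phi|<t$ is at most $2^{k_0}n^{-4n}$. There are at most $n^{3n}$ forests. So for some choice,

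$$W_k=\min_\Phi\sum_{j\le k}|\pi_j\setminus\Phi|$$

satisfies $W_{k_0}\ge k_0t/2$.

Let $k\ge1$ be least with $W_k\ge kt/2$, and let $x$ be the average of $\pi_1,\dots,\pi_k$. Necessarily $t\le n$, so $W_{k-1}\le k_0t/2\le2n$. The support of $x$ therefore has at most $2n+2n+n$ cells.

Let $r_j$ be the cycle rank of $G_j=\{e:x_e\ge j/k\}$. These graphs are nested, so one forest contains a spanning forest of each. Using it in the definition of $W_k$ gives $\sum_{j=1}^kr_j\ge kt/2$. As $\sum_{j\le k}1/j\le\log n$, some $j$ has $jr_j\ge kt/(2\log n)$. By a theorem of Erdős and Pósa [6], a graph on $2n$ vertices with cycle rank $r_j$ has at least $cr_j/\log n$ edge-disjoint cycles. Take $p=j/k$. ∎

**Proof of Lemma 3.3.** Choose $\pi_1,\dots,\pi_k$ independently and uniformly from $S$, and let $x$ be their average. Let $\nu_e$ count the occurrences of $e$ in the first $k-1$, and put $q_e=(\nu_e/k+1/m)/2$.

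The row sums of $q$ are at most one, so $\sum_{\pi\in S}\prod_{e\in\pi}q_e\le1$. Jensen's inequality and the symmetry of the samples give

$$\log|S|\le E\sum_{e\in\pi_k}\log\frac1{q_e}=E\sum_{x_e>0}x_e\log\frac2{x_e-1/k+1/m}.$$

The last logarithm is at most $\log(4/x_e)$ if $x_e\ge2/k$. It is at most $\log(2n)$ on $F_I=\{e:x_e=1/k\}$. If the conclusion failed for every sample, we would have

$$\log|S|\le m\log(4d)+m\sum_{i\ge0}(i+1)2^{-i/5}\log2+\frac{m\log(2n)}{\log n}\le m\log d+Cm.$$

This is impossible for large $C_2$. ∎

**Proof of Lemma 3.4.** Put $r=32m$ and $N=|F|$. It suffices to find doubly stochastic arrays $x^\xi$ with $Ex^\xi=x$ and $Ex^\xi(F\setminus\xi)\le x(F)/3$, and then to decompose them into assignments. By linear programming duality, the least possible value of $Ex^\xi(F\setminus\xi)$ is

$$\max_\theta\ E\min_{x'}\big\{x'(F\setminus\xi)+\langle\theta,x'-x\rangle\big\}, \tag{3.3}$$

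where $x'$ ranges over the doubly stochastic arrays.

We use Theorem 1.1 of [5], with the variables rescaled. It concerns a linear program in non-negative variables with $h$ equations, a feasible point $x$, and independent costs uniform on $[0,b_e]$. It states that the expected minimum is at most $h\max_e b_ex_e$.

Fix $\theta$, and add $\langle\theta,x'-x\rangle=0$ to the $2m$ line-sum equations. Take $b_e=1$ on $F$ and $b_e=p$ elsewhere. The optimal $x'$ then has expected cost at most $(2m+1)p$.

Let $\xi$ consist of the $r$ cheapest cells of $F$; it is a uniform $r$-subset. Except with probability $e^{-cr}$, every cell of $F\setminus\xi$ costs at least $r/(2N)$. Since $Np\le2x(F)$,

$$Ex'(F\setminus\xi)\le\frac{2N}r(2m+1)p+me^{-cr}\le\frac{2m+1}{8m}x(F)+1\le\frac{x(F)}3.$$

This bounds (3.3). ∎

## 4. Solving quadratic assignment problems

We now prove Theorem 1.2. All our trees are binary and have depth $O(n^2)$, and their regions are faces of $\mathcal B$. Empty leaves therefore multiply the number of leaves by $O(n^2)$ at most, and we ignore them. To *enumerate* a node means to continue variable branching until each leaf contains at most one assignment.

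We begin with three observations. First, for a constant $c_0>0$, w.h.p.

$$\min_\pi g(\pi)\le-\Gamma,\qquad\Gamma=c_0n^{3/2}\sqrt{\log n}. \tag{4.1}$$

To see this, assign the rows in order. In row $i$, choose the available cell with least total interaction cost with the cells already chosen. The candidates are independent sums of $2(i-1)$ costs not yet examined, so their minimum has non-positive mean. For $n/4\le i\le n/2$ there are at least $n/2$ candidates. By the Berry–Esseen theorem, each is below $-c\sqrt{n\log n}$ with probability at least $n^{-1/3}$. Each such row thus contributes at most $-c\sqrt{n\log n}$ in expectation, while the diagonal costs contribute zero. Talagrand's inequality for the $n$-Lipschitz function $-\min_\pi g(\pi)$ gives (4.1).

Second, let $g_G$ be the submatrix of $g$ indexed by a fixed set $G$ of at most $N$ cells. Hoeffding's inequality on a net of the unit sphere gives

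$$\Pr(\|g_G\|_{\rm op}>C\sqrt N)\le e^{-N}. \tag{4.2}$$

Third, call an assignment *cheap* if $g(\pi)<-\Gamma/2$. By Hoeffding's and Markov's inequalities, w.h.p. at most $n!\,n^{-cn}$ assignments are cheap. Consider a node where a set $A$ of $n-m$ cells is fixed to 1, with $m=o(n)$. Let $G$ be the set of other cells that can be non-zero there.

Both relaxations force $y_{ef}=x_ex_f$ whenever $x_e$ or $x_f$ is 0 or 1. For (1.2), this is because $y-xx^{\mathsf T}$ then has a zero diagonal entry. For the linear relaxation, it follows from non-negativity and the line sums. Hence $\langle g,y\rangle-\langle g_G,y_G\rangle$ is an affine function of $x$, equal to $g(\pi)-g(\pi\setminus A)$ at an assignment $\pi$.

If the node contains no cheap assignment, this function is at least $-3\Gamma/4$ by (3.1). Such a node can be made a leaf provided all its feasible points satisfy

$$\langle g_G,y_G\rangle\ge-\Gamma/4. \tag{4.3}$$

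Nodes containing a cheap assignment will be enumerated. They add at most $m!\,n!\,n^{-cn}$ leaves, which is negligible in (a) and (b).

**Proof of Theorem 1.2(a).** Take $m=\lfloor n^{3/4}\rfloor$ and branch until the first $n-m$ rows are assigned. This produces $n!/m!$ nodes. At each of them $y_G$ is non-negative with total mass $m^2=o(\Gamma)$, so (4.3) holds. The saving is at least $\log m!-O(\log n)$. ∎

**Proof of Theorem 1.2(b).** Take $m=\lfloor c_2n^{4/5}\rfloor$, with $c_2$ small, and put $\theta=m\log n/n$. There is a set $H$ of cells with two properties:

1. Every $m\times m$ subarray contains at most $2\theta m^2$ cells of $H$.
2. At most $n!\,n^{-m/5}$ assignments have $|\pi\cap H|\le m$.

Indeed, include cells independently with probability $\theta$. By Chernoff's bounds, the first property fails with probability at most $4^n\exp(-\theta m^2/3)=o(1)$. Also $\Pr(|\pi\cap H|\le m)\le n^{-m/4}$ for each $\pi$, so the second property holds w.h.p. Fix such an $H$, independently of the costs.

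Branch first on the cells outside $H$ and then on those in $H$. Halt as soon as $n-m$ variables have been set to 1. If this happens in the first phase, enumerate the node. All its assignments have $|\pi\cap H|\le m$, so these nodes yield at most $n!\,n^{-m/5}$ leaves in total.

By (3.2), at most $n!\,n^{-m/2}$ nodes halt in the second phase. At each of them, $G$ lies in the intersection of $H$ with an $m\times m$ subarray. Apply (4.2) with $N=2\theta m^2$ to these at most $4^n$ intersections. Since $y_G\succeq0$ has trace $m$, w.h.p. all these nodes satisfy

$$-\langle g_G,y_G\rangle\le m\|g_G\|_{\rm op}\le Cm^2\sqrt\theta\le Cc_2^{5/2}n^{3/2}\sqrt{\log n}.$$

For small $c_2$ this gives (4.3). The saving is at least $\frac15m\log n-O(\log n)$. ∎

**Proof of Theorem 1.2(c).** Take $d=\lfloor c_3\log n\rfloor$, with $c_3$ small. Divide the columns into $\lceil n/d\rceil$ blocks of size at most $d$. In each row, branch on the block sums until one of them is set to 1.

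There result at most $\lceil n/d\rceil^n$ nodes. Each allows a set $G$ of at most $nd$ cells and contains at most $d^n$ assignments. By (4.2), except with probability $e^{-nd}$, its bound is at least

$$-n\|g_G\|_{\rm op}\ge-Cn\sqrt{nd}\ge-\Gamma,$$

and by (4.1) it can be made a leaf. Enumerating the exceptional nodes adds at most $\lceil n/d\rceil^n(de^{-d})^n$ leaves in expectation. Thus w.h.p. there are at most $2\lceil n/d\rceil^n$ non-empty leaves, and the saving is at least $n\log\log n-Cn$. ∎

For relaxations of polynomial size, the exact powers of $\log n$ in parts (a) and (b) remain undetermined.
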